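# Uniform Efficiency of Maximum Likelihood in Upgraded Mixture Models with Monotone Likelihood Ratio

Claude

*Autonomous unpublished manuscript*

A distribution $\eta$ on the line is to be estimated from $n$ direct observations and $m$ observations from the mixture $\int p(x\mid z)\,d\eta(z)$, where the known kernel has monotone likelihood ratio. With no further condition on the kernel or on $\eta$, we show that any maximum likelihood estimator of the distribution function is asymptotically Gaussian and efficient, uniformly in both, as long as $m\le c_1n(\log n/\log\log n)^2$. The order of this bound is exact: for $m\ge c_2n(\log n/\log\log n)^2$ there are such models, depending on $m$ and $n$, in which the estimator is not even $\sqrt n$-consistent.

*AMS subject classifications:* 62G20, 62G30, 62F12.

*Key words and phrases:* mixture model, maximum likelihood, efficiency, monotone likelihood ratio, self-consistency.

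## 1. Introduction

Let $Z_1,\dots,Z_n$ be a sample from an unknown distribution $\eta$. Suppose that $m$ further draws from $\eta$ are seen only through noise: in place of a value $z$ one records a variable with known density $p(x\mid z)$ relative to a $\sigma$-finite measure $\mu$. This gives an independent second sample $X_1,\dots,X_m$ from the density $p(x\mid\eta)=\int p(x\mid z)\,d\eta(z)$. Van der Vaart and Wellner [11] proved, under continuity and identifiability conditions, that a maximizer $\tilde\eta$ of

$$\eta\mapsto\prod_{i=1}^m p(X_i\mid\eta)\prod_{j=1}^n\eta\{Z_j\}\tag{1.1}$$

exists and is consistent.

The empirical distribution of the $Z_j$ is consistent too. The reason for using (1.1) is the hope that it extracts all the information in the $X_i$, a question that [11] left for later work. One would like to have this gain without losing the best property of the empirical distribution function, whose limit theory holds for every $\eta$ and uniformly in $\eta$.

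We show that both are possible under a single qualitative condition. Let the sample spaces $\mathscr X$ and $\mathscr Z$ be Borel subsets of $\mathbb R$, and let the kernel be finite and jointly measurable with *monotone likelihood ratio*:

$$p(x'\mid z)\,p(x\mid z')\le p(x\mid z)\,p(x'\mid z'),\qquad x\le x',\ z\le z'.\tag{1.2}$$

This covers all four examples of [11]. We assume no smoothness, no tail or support condition, and no identifiability of $\eta$ from the mixture. Write $F$ and $\tilde F$ for the distribution functions of $\eta$ and $\tilde\eta$, and put

$$m_n^*=n\Bigl(\frac{\log n}{\log\log n}\Bigr)^2 .$$

There are universal constants $c_1,c_2>0$ with the following properties.

- If $m\le c_1m_n^*$, then $\sqrt n(\tilde F-F)$ is approximated in law by the efficient Gaussian process, uniformly over all kernels (1.2) and all $\eta$ (Theorem 4.1). The Kolmogorov band and the bootstrap are asymptotically valid with the same uniformity (Corollary 4.3).
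- If $m\ge c_2m_n^*$, then there are kernels (1.2) and distributions $\eta$, depending on $m$ and $n$, for which $\sqrt n\|\tilde F-F\|_\infty\to\infty$ in probability (Theorem 5.1). In these models it is better to discard the $X_i$ than to maximize (1.1).

Without (1.2) the rate $\sqrt n$ can be lost for a fixed location kernel, a fixed $\eta$, and $m=n$ (Example 4).

The model goes back to Has'minskii and Ibragimov [7]. Bickel and Ritov [3] constructed efficient estimators of sieve type under minimal conditions. For the maximum likelihood estimator itself, Vardi and Zhang [14] obtained the limit distribution for the uniform scale kernel of Vardi [13], with $m/n$ bounded. The closest general result is that of van der Vaart [10], who proved asymptotic normality and efficiency for a fixed model and samples of equal size. That approach treats the likelihood equations as an equation in a Banach space. It requires a Donsker property of the scores and continuous invertibility of the information operator, to be verified for the model at hand. In the pure mixture model, Han, Martínez León, and Qian [6] have obtained local Hellinger rates for the mixture density, uniformly in $\eta$, for normal and Poisson kernels.

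Our proof starts from the exact linear identity that the likelihood equations provide in such models (cf. [9, 10, 14]). We invert the information operator only in $L_2$, where this is always possible, and approximate the inverse by Chebyshev polynomials, as Demko, Moss, and Smith [5] did for band matrices. The main step is Theorem 2.3. It shows that under (1.2) a polynomial in the information operator, applied to the indicator of an interval, has so simple a shape that its $L_2$ norm essentially controls its empirical fluctuations. Background on (1.2) can be found in Karlin [8].

## 2. Monotone Kernels

Throughout, $n\ge3$ and $m\ge1$, and $c,C$ are positive universal constants that may change from line to line. Monotonicity is meant in the weak sense. An *interval* of a set $S\subset\mathbb R$ is the trace on $S$ of a real interval. A *lower set* is the trace of a left half-line, with $\emptyset$ and $S$ included. We write $\alpha f$ for $\int f\,d\alpha$.

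Call a Markov kernel $R$ from $S\subset\mathbb R$ to $T\subset\mathbb R$ *monotone* if

$$R\varphi(s')\,R\psi(s)\le R\varphi(s)\,R\psi(s'),\qquad s\le s',\tag{2.1}$$

whenever $\varphi,\psi\ge0$ are bounded and, for some $y$, vanish outside $(-\infty,y]$ and $[y,\infty)$, respectively. By integration, a kernel whose density satisfies (1.2) is monotone. Taking $\varphi$ and $\psi$ to be the indicators of a lower set and its complement shows that a monotone kernel maps bounded decreasing functions to decreasing functions.

In this section $R$ is monotone, $\alpha$ is a probability measure on $S$, and $\beta=\alpha R$. The adjoint $R^*:L_2(\alpha)\to L_2(\beta)$ is conditional expectation under the joint law $\alpha(ds)R(s,dt)$. For a signed measure $\xi$ on $S$, let $[\xi]_\alpha$ be the smallest $\Lambda$ such that, for every interval $I$,

$$|\xi(I)|\le\Lambda\sqrt{\frac{\alpha(I)+1/n}{n}},\qquad |\xi|(I)\le\Lambda\Bigl(\alpha(I)+\frac1n\Bigr).$$

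Put $G_y(s)=R(s,(-\infty,y])$ and $H_y(s)=R(s,[y,\infty))$. A *block* is an interval of $S$ on which, for some $y$, each of $G_y$ and $H_y$ is positive and varies by at most a factor 2. A subinterval of a block is a block. Cutting at the dyadic levels of the two monotone functions shows that, for $0<\theta\le1/2$,

$$\{G_y\ge\theta,\ H_y\ge\theta\}\text{ can be partitioned into at most }C\log(1/\theta)\text{ blocks}.\tag{2.2}$$

**LEMMA 2.1.** *For every block $B$ and bounded measurable $g$ on $T$,*

$$|\xi(1_BRg)|\le C[\xi]_\alpha\Bigl(\frac{\|g\|_{2,\beta}\log n}{\sqrt n}+\frac{\|g\|_\infty}{n}\Bigr).$$

*Proof.* Let $y$ be the point in the definition of $B$. By splitting $g$ into four parts and using symmetry, we may assume that $g\ge0$ and that $g$ vanishes to the left of $y$. Put $M=\|g\|_\infty$ and $\sigma=\|g\|_{2,\beta}\ge\|Rg\|_{2,\alpha}$.

On $B$ the function $G=G_y/\sup_BG_y$ is decreasing with values in $[1/2,1]$. By (2.1), $U=Rg/G$ is increasing on $B$, and $U\le2Rg$. Now

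$$1_BRg=\int_0^1\!\!\int_0^{2M}1_{B\cap\{G>a\}\cap\{U>b\}}\,db\,da .$$

The set in the integrand is an interval. By Chebyshev's inequality its $\alpha$-measure is at most $1\wedge(4\sigma^2/b^2)$. Splitting the integral at $b=2M/\sqrt n$, we obtain

$$|\xi(1_BRg)|\le\frac{[\xi]_\alpha}{\sqrt n}\int_0^{2M}\Bigl(1\wedge\frac{2\sigma}b+\frac1{\sqrt n}\Bigr)db\le\frac{[\xi]_\alpha}{\sqrt n}\Bigl(\sigma\log n+\frac{4M}{\sqrt n}\Bigr).\qquad∎$$

There may be infinitely many disjoint blocks. The next lemma shows that one application of $RR^*$ moves mass across only a few of them.

**LEMMA 2.2.** *For every lower set $A$ and $0<\theta\le1/2$ there is a lower set $A^+\supset A$ such that $A^+\setminus A$ can be partitioned into at most $C\log(1/\theta)$ blocks and, for every measurable $u:S\to[0,1]$,*

$$\alpha(1_{S\setminus A^+}RR^*u)\le\alpha(1_{S\setminus A}u)+2\theta .$$

*Proof.* If $A$ is $\emptyset$ or $S$, take $A^+=A$. Otherwise let $y(s)$ be the smallest number with $R(s,(y(s),\infty))\le\theta$. This is increasing in $s$, so $y=\sup_{s\in A}y(s)$ is finite. Set $A^+=A\cup\{G_y\ge\theta\}$. For $s\notin A$ we have $H_y(s)\ge H_{y(s)}(s)\ge\theta$, so the first assertion follows from (2.2).

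Draw $s$ from $\alpha$, then $t$ from $R(s,\cdot)$, and then a new point $s'$ from the conditional law of $s$ given $t$. The pairs $(s,t)$ and $(s',t)$ have the same law. The left side of the inequality equals $E\,u(s)1\{s'\notin A^+\}$, which is at most

$$\alpha(1_{S\setminus A}u)+\Pr(s\in A,\ t>y)+\Pr(s'\notin A^+,\ t\le y).$$

Each of the two probabilities is at most $\theta$. ∎

A sequence $u_0,u_1,\dots$ of functions on $S$ is called an *orbit* if

- $u_0=1_A$ or $u_0=R1_D$, for a lower set $A$ of $S$ or $D$ of $T$, and
- $u_{j+1}=Rv_j$, where $v_j:T\to[0,1]$ is a decreasing version of $R^*u_j$.

All $u_j$ are then decreasing with values in $[0,1]$. The zero sequence is an orbit.

**THEOREM 2.3.** *Suppose that $g$ is bounded and that $Rg=\sum_{j=0}^ka_j(u_j-u_j')$ for two orbits $(u_j)$ and $(u'_j)$. Put $1/\theta=n(2k+1)(1+\sum|a_j|)$. Then*

$$|\xi(Rg)|\le C(k+1)\log(1/\theta)\,(\log n)\,[\xi]_\alpha\Bigl(\frac{\|g\|_{2,\beta}}{\sqrt n}+\frac{1+\|g\|_\infty}{n}\Bigr).$$

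In the applications the coefficients $a_j$ are exponentially large in $k$. It is essential that they enter only through a logarithm.

*Proof.* If $u_0=1_A$, put $A_0^-=A_0^+=A$. If $u_0=R1_D$, put $A_0^-=\{u_0>1-\theta\}$ and $A_0^+=\{u_0\ge\theta\}$. In the second case $A_0^+\setminus A_0^-$ is empty or contained in the set (2.2) with $y=\sup D$.

Apply Lemma 2.2 $k$ times, starting from $A_0^+$. Apply its mirror image $k$ times to the functions $1-u_j$, starting from $S\setminus A_0^-$. This gives lower sets $A^-\subset A^+$ such that $A^+\setminus A^-$ consists of at most $C(k+1)\log(1/\theta)$ blocks and

$$\alpha(1_{S\setminus A^+}u_j)\le(2k+1)\theta,\qquad\alpha\bigl(1_{A^-}(1-u_j)\bigr)\le(2k+1)\theta,\qquad j\le k .$$

On $S\setminus A^+$ the function $\sum a_ju_j$ differs from 0 by at most $\sum|a_j|u_j$. On $A^-$ it differs from $\sum a_j$ by at most $\sum|a_j|(1-u_j)$. Each of these bounds is monotone and has $\alpha$-integral at most $1/n$ over the set concerned.

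Do the same for $(u_j')$ and take the common refinement of the two partitions. It has at most $C(k+1)\log(1/\theta)$ intervals. Those that are blocks are covered by Lemma 2.1. On any other interval $J$ we have $|Rg-b|\le w_1+w_2$, where $b$ is a constant and the $w_i\ge0$ are monotone with $\alpha(1_Jw_i)\le1/n$.

Put $M=1+\|g\|_\infty$. By truncation we may assume that $|b|\le M$ and $w_i\le2M$. Integration over the level sets of $w_i$ gives

$$|\xi|(1_Jw_i)\le[\xi]_\alpha(1+2M)/n .$$

The triangle inequality in $L_2(\alpha)$ gives $|b|\sqrt{\alpha(J)}\le\|g\|_{2,\beta}+2\sqrt{2M/n}$, so that

$$|b\,\xi(J)|\le[\xi]_\alpha\bigl(\|g\|_{2,\beta}/\sqrt n+4M/n\bigr).$$

Summing over the partition completes the proof. ∎

## 3. Rate of Convergence

In this section and the next the kernel satisfies (1.2). Put $\lambda=m/n$. For a probability measure $\alpha$ on $\mathscr Z$ define

$$Kg(z)=\int g(x)p(x\mid z)\,d\mu(x),\qquad \Pi_\alpha h(x)=\frac{\int h(z)p(x\mid z)\,d\alpha(z)}{p(x\mid\alpha)},$$

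the latter on $\mathscr X_\alpha=\{x:0<p(x\mid\alpha)<\infty\}$. Condition (1.2) is symmetric in $x$ and $z$, so both $K$ and $\Pi_\alpha$ are monotone kernels. They are adjoint to each other. Hence $Q_\alpha=K\Pi_\alpha$ is self-adjoint on $L_2(\alpha)$, with spectrum in $[0,1]$. If $u$ is decreasing with values in $[0,1]$, then so is $\Pi_\alpha u$, and we always extend it to a function of the same kind on all of $\mathscr X$.

Let $\hat\eta$ and $\hat P$ be the empirical distributions of the two samples, and put $P=\eta K$ and $\tilde P=\tilde\eta K$. Call a probability measure $\tilde\eta$ *self-consistent* if every $X_i$ lies in $\mathscr X_{\tilde\eta}$ and

$$(1+\lambda)\tilde\eta=\hat\eta+\lambda\hat P\,\Pi_{\tilde\eta}.\tag{3.1}$$

Since $\tilde P\Pi_{\tilde\eta}=\tilde\eta$, this is equivalent to

$$(\tilde\eta-\hat\eta)h=\lambda(\hat P-\tilde P)\Pi_{\tilde\eta}h\qquad\text{for all bounded measurable }h.\tag{3.2}$$

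A maximum likelihood estimator, that is, a maximizer of (1.1) with finite positive value, is self-consistent. To see this, differentiate along $(1+\varepsilon(h-\tilde\eta h))\,d\tilde\eta$. The same argument applies to a maximizer over the distributions on a finite set that contains the $Z_j$ and, for each $i$, a point $z$ with $p(X_i\mid z)>0$. Self-consistent estimators therefore exist almost surely, even when the supremum of (1.1) is not attained. Our positive results hold for all of them.

We write $a\preceq b$ if $a\le C\bigl((1+\lambda)\log n\bigr)^Cb$ for a universal $C$.

**THEOREM 3.1.** *Let the kernel satisfy (1.2) and let $\eta$, $m$, and $n\ge 3$ be arbitrary. On an event of probability at least $1-1/n$, every self-consistent $\tilde\eta$ satisfies, for all intervals $I$ and $J$,*

$$|\tilde\eta(I)-\eta(I)|\preceq\sqrt{\eta(I)/n}+1/n,\qquad|\tilde P(J)-P(J)|\preceq\sqrt{P(J)/n}+1/n .$$

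We need polynomial approximations to $1/(1+\lambda x)$.

**LEMMA 3.2.** *Let $k\ge0$ and $\varepsilon_k=2\lambda\exp(-2k/\sqrt{1+\lambda})$. There are polynomials $q=\sum q_jx^j$ and $r=\sum r_jx^j$ of degree at most $k$ such that*

$$(1+\lambda x)q(x)+xr(x)=1,$$

*with $|r|\le\varepsilon_k$ and $|q|\le1+\varepsilon_k$ on $[0,1]$. Both $\sum|q_j|$ and $\sum|r_j|$ are at most $3(1+\varepsilon_k)6^k$.*

*Proof.* Let $\mathsf T_k$ be the Chebyshev polynomial and take $r(x)=-\lambda\mathsf T_k(1-2x)/\mathsf T_k(1+2/\lambda)$. Then $1-xr(x)$ vanishes at $-1/\lambda$, which defines $q$. The bounds on $[0,1]$ follow from

$$\operatorname{arcosh}(1+2/\lambda)=2\operatorname{arsinh}\lambda^{-1/2}\ge2/\sqrt{1+\lambda}.$$

A polynomial bounded by $M$ on $[0,1]$ has coefficients of size at most $2M$ in the basis $\mathsf T_j(1-2x)$. The absolute values of the coefficients of $\mathsf T_j(1-2x)$ sum to $\mathsf T_j(3)\le6^j$. ∎

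*Proof of Theorem 3.1.* Put $\ell=\log(m+n)$, so that $\ell\preceq1$. With probability at least $1-1/n$, for all intervals,

$$|\hat\eta(I)-\eta(I)|\le C\Bigl(\sqrt{\frac{\eta(I)\ell}n}+\frac\ell n\Bigr),\qquad|\hat P(J)-P(J)|\le C\Bigl(\sqrt{\frac{P(J)\ell}m}+\frac\ell m\Bigr).\tag{3.3}$$

Indeed, the quantile transformation reduces this to uniform variables. There it follows from Bernstein's inequality for the intervals with endpoints at multiples of $1/(m+n)$. The rest of the proof is deterministic. By (3.1) we have $\hat\eta\le(1+\lambda)\tilde\eta$, so (3.3) gives

$$\eta(I)\preceq\tilde\eta(I)+1/n .\tag{3.4}$$

*Step 1. Cells.* Put $z_0=-\infty$. As long as $1-\tilde F(z_l)>1/n$, let $z_{l+1}$ be the smallest $t$ with $\tilde F(t)\ge\tilde F(z_l)+1/n$. The cells are $E_l=(z_{l-1},z_l]$, with the last one extended to $+\infty$. They satisfy

$$\tilde\eta(E_l)\ge1/n,\qquad\tilde\eta(E_l\setminus\{z_l\})\le2/n .$$

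Define $\eta'=\sum_l\eta(E_l)\,\tilde\eta(\cdot\mid E_l)$ and $P'=\eta'K$. By (3.4), $\eta'\preceq\tilde\eta$ as measures, and hence $P'\preceq\tilde P$.

The measures $\eta$ and $\eta'$ give the same mass to $E_l$, and both give mass $\preceq1/n$ to $E_l\setminus\{z_l\}$. Therefore $|\eta'(A)-\eta(A)|\preceq1/n$ for every lower set $A$. Since $K$ preserves decreasing functions, it follows that, for every interval $J$,

$$|P'(J)-P(J)|\preceq1/n,\qquad P(J)\preceq\tilde P(J)+1/n .\tag{3.5}$$

*Step 2. An exact equation on the cells.* Regard the cells as a finite ordered set, with weights $\alpha_l=\tilde\eta(E_l)$. Let $\bar K$ be the kernel from the cells to $\mathscr X_{\tilde\eta}$ with density $\alpha_l^{-1}\int_{E_l}p(x\mid z)\,d\tilde\eta(z)$. This density satisfies (1.2), and $\alpha\bar K=\tilde P$. The corresponding posterior kernel $\bar\Pi$ is $\Pi_{\tilde\eta}$ restricted to functions that are constant on cells. Put $\bar Q=\bar K\bar\Pi$.

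Let $\Delta$ and $\xi$ be the signed measures induced on the cells by $\tilde\eta-\eta$ and $\hat\eta-\eta$, and put $\zeta=\lambda(\hat P-P')$. By (3.3)–(3.5),

$$[\xi]_\alpha\preceq1,\qquad[\zeta]_{\tilde P}\preceq1 .$$

Since $\tilde P-P'=\Delta\bar K$, equation (3.2) gives, for every function $h$ on the cells,

$$\Delta(h+\lambda\bar Qh)=\xi h+\zeta\bar\Pi h .\tag{3.6}$$

*Step 3. Unions of cells.* Let $f=1_I$, where $I$ is a nonempty interval of cells. In Lemma 3.2 choose $k\preceq1$ with $\varepsilon_k\le n^{-2}$. Put $h=q(\bar Q)f$ and $e=\bar Qr(\bar Q)f$. Then $h+\lambda\bar Qh=f-e$, and (3.6) becomes

$$\Delta f=\xi f+(\Delta-\xi)e-\lambda\,\xi(\bar K\bar\Pi h)+\zeta(\bar\Pi h).\tag{3.7}$$

Every cell has weight at least $1/n$, so the supremum norm of a function on the cells is at most $\sqrt n$ times its $L_2(\alpha)$ norm. Thus

$$\|e\|_\infty\le1/n,\qquad\|h\|_{2,\alpha}\le2\sqrt{\alpha(I)},\qquad1+\|h\|_\infty\le3\sqrt{n\alpha(I)} .$$

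The last two bounds also hold for $\bar\Pi h$, with $\tilde P$ in place of $\alpha$ in the norm.

Write $f=1_A-1_{A'}$ with lower sets $A$ and $A'$. The sequence $\bar Q^j1_A$ is an orbit for $\bar K$, and $\bar\Pi\bar Q^j1_A$ is an orbit for $\bar\Pi$; the same holds for $A'$. Apply Theorem 2.3 to the third term on the right of (3.7) with $R=\bar K$ and $g=\bar\Pi h$, and to the fourth with $R=\bar\Pi$ and $g=h$. In both cases $\log(1/\theta)\preceq1$. We obtain $|\Delta f|\preceq\sqrt{\alpha(I)/n}$.

*Step 4. General intervals.* A real interval $I$ differs from the union of the cells with $z_l\in I$ only within two sets of the form $E_l\setminus\{z_l\}$. Hence

$$|\tilde\eta(I)-\eta(I)|\preceq\sqrt{(\tilde\eta(I)+1/n)/n}.$$

This implies $\tilde\eta(I)\preceq\eta(I)+1/n$, and therefore

$$[\tilde\eta-\eta]_\eta\preceq1 .\tag{3.8}$$

The first assertion follows. For the second, apply Theorem 2.3 with $R=K$, $\alpha=\eta$, $\xi=\tilde\eta-\eta$, $g=1_J$, and $k=0$. ∎

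## 4. Efficiency

Write $\Pi=\Pi_\eta$, $Q=Q_\eta$, and $f_t=1_{(-\infty,t]}$. Let $\langle\cdot,\cdot\rangle$ be the inner product of $L_2(\eta)$, and put $\bar f=f-\eta f$.

Along a submodel $(1+\varepsilon a)\,d\eta$, with $a$ bounded and $\eta a=0$, the scores of $Z_j$ and $X_i$ are $a(Z_j)$ and $\Pi a(X_i)$. The total Fisher information is thus $n\langle a,(1+\lambda Q)a\rangle$, while the derivative of $F(t)$ is $\langle\bar f_t,a\rangle$. It follows, as in [2, 3, 10], that the efficient linear approximation to $\sqrt n(\tilde F(t)-F(t))$ is

$$W^*(t)=\frac1{\sqrt n}\Bigl(\sum_{j=1}^nh_t^*(Z_j)+\sum_{i=1}^m\Pi h_t^*(X_i)\Bigr),\qquad h_t^*=(1+\lambda Q)^{-1}\bar f_t .$$

Its covariance is the information bound

$$\Gamma_\eta(s,t)=\langle\bar f_s,(1+\lambda Q)^{-1}\bar f_t\rangle .$$

In the order of covariance functions, $\Gamma_\eta$ lies between $n/(m+n)$ times and one times the covariance of the $F$-Brownian bridge.

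Let $\mathbb G_\eta$ be the centered Gaussian process with covariance $\Gamma_\eta$. The proof below shows that its paths can be taken to be continuous functions of $F(t)$. Let $d$ be the bounded Lipschitz distance between laws of random elements of $\ell^\infty(\mathbb R)$, defined with outer expectations [12, Section 1.12].

**THEOREM 4.1.** *There is a universal $c_1>0$ with the following property. Let $\tilde\eta$ be any self-consistent estimator, in particular any maximum likelihood estimator. Then, as $n\to\infty$, for every $\varepsilon>0$,*

$$\sup_t\Pr\Bigl(\bigl|\tilde F(t)-F(t)-n^{-1/2}W^*(t)\bigr|>\frac{\varepsilon}{\sqrt{m+n}}\Bigr)\to0,\tag{4.1}$$

$$d\bigl(\sqrt n(\tilde F-F),\ \mathbb G_\eta\bigr)\to0 .\tag{4.2}$$

*Both limits are uniform over all kernels satisfying (1.2), all distributions $\eta$, and all $1\le m\le c_1m_n^*$.*

The proof uses a continuity property of posterior expectations.

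**LEMMA 4.2.** *Suppose that the distribution functions of $\alpha$ and $\alpha'$ differ by at most $\delta$. If $u:\mathscr Z\to[0,1]$ is decreasing, then*

$$(\alpha K)\,|\Pi_\alpha u-\Pi_{\alpha'}u|\le2\sqrt\delta .$$

*Proof.* Put $v=\Pi_\alpha u$ and $v'=\Pi_{\alpha'}u$. For decreasing $w:\mathscr X\to[0,1]$, adjointness gives

$$(\alpha K)\bigl((v-v')w\bigr)=(\alpha-\alpha')(u\,Kw)-(\alpha-\alpha')K(v'w).$$

Both $u\,Kw$ and $K(v'w)$ are decreasing with values in $[0,1]$, so the right side is at most $2\delta$ in absolute value. Taking $w=v$ and $w=v'$ yields $(\alpha K)(v-v')^2\le4\delta$. ∎

*Proof of Theorem 4.1.* Apply Lemma 3.2 with $k=\lfloor\log n/(16\log6)\rfloor$, and put

$$\delta_n=n^{-1/(16\sqrt{1+\lambda})}.$$

Then $\varepsilon_k\preceq\delta_n$ and $\sum|q_j|+\sum|r_j|\preceq n^{1/16}$.

If $m\le c_1m_n^*$ and $n$ is large, then $(1+\lambda)\log n\le(\log n)^3$ and $\delta_n\le(\log n)^{-1/(16\sqrt{2c_1})}$. Only finitely many bounds of the form $\preceq\delta_n$ occur in this section. We choose $c_1$ so small that each of them tends to zero uniformly, even after multiplication by $1+\lambda$.

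*Step 1. A uniform expansion.* Work on the event (3.3) and fix $t$. Put $u_0=f_t$, $v_j=\Pi u_j$, and $u_{j+1}=Kv_j$. This is an orbit for $K$ and $\eta$. Let $h=\sum q_ju_j$, and write $\Pi h$ for $\sum q_jv_j$. Everywhere on $\mathscr Z$,

$$f_t=h+\lambda K\Pi h+Kg,\qquad g=\sum r_jv_j .$$

Combining this with (3.2) gives the identity

$$\tilde F(t)-F(t)=\bigl\{(\hat\eta-\eta)h+\lambda(\hat P-P)\Pi h\bigr\}+(\tilde\eta-\eta)Kg+\lambda(\hat P-\tilde P)(\Pi_{\tilde\eta}h-\Pi h).\tag{4.3}$$

We have $\|g\|_{2,P}\le\|r(Q)f_t\|_{2,\eta}\le\varepsilon_k$ and $\|g\|_\infty\preceq n^{1/16}$. By (3.8) and Theorem 2.3,

$$|(\tilde\eta-\eta)Kg|\preceq\delta_nn^{-1/2}+n^{-15/16}.$$

For the last term of (4.3), put $\zeta=\lambda(\hat P-\tilde P)$ and $\tilde v_j=\Pi_{\tilde\eta}u_j$. By (3.3) and Theorem 3.1, $|\zeta(J)|\preceq\sqrt{P(J)/n}+1/n$ for intervals $J$. The lower sets $\{\tilde v_j>b\}$ and $\{v_j>b\}$ differ by an interval $J_b$. Lemma 4.2 and Theorem 3.1 give

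$$\int_0^1P(J_b)\,db=P|\tilde v_j-v_j|\preceq n^{-1/4}.$$

By Jensen's inequality, $|\zeta(\tilde v_j-v_j)|\le\int_0^1|\zeta(J_b)|\,db\preceq n^{-5/8}$. The last term of (4.3) is therefore $\preceq n^{-9/16}$ in absolute value.

Let $W(t)$ be $\sqrt n$ times the term in braces. Since $n^{-1/16}\le\delta_n$, we have shown that, on the event (3.3),

$$\sup_t\bigl|\sqrt n(\tilde F(t)-F(t))-W(t)\bigr|\preceq\delta_n .\tag{4.4}$$

The variable $W^*(t)-W(t)$ has mean zero and variance $\langle e,(1+\lambda Q)e\rangle$, where $e=(1+\lambda Q)^{-1}Qr(Q)\bar f_t$. This variance is at most $\varepsilon_k^2$, and (4.1) follows.

*Step 2. Tightness of the linear term.* Almost surely $W(t)=\nu f_t$ for all $t$, where $\nu$ is the random signed measure

$$\nu=\sqrt n\,\bigl(\hat\eta-\eta+\lambda(\hat P-P)\Pi\bigr)\,q(Q).$$

For $0\le\tau\le1$ put $\varphi_\tau(z)=\Pr\bigl(F(z-)+V\eta\{z\}\le\tau\bigr)$, with $V$ uniform on $(0,1)$. These functions increase with $\tau$, take values in $[0,1]$, and satisfy $\eta\varphi_\tau=\tau$. Moreover $\varphi_{F(t)}=f_t$ outside an $\eta$-null set that does not depend on $t$. Almost surely $|\nu|$ gives this set no mass. Hence $W=W^\circ\circ F$, where $W^\circ(\tau)=\nu\varphi_\tau$.

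An increment $W^\circ(\tau)-W^\circ(\sigma)$ is a sum of independent centered variables, each bounded by a number $b\preceq n^{-7/16}$. The covariance of $W^\circ$ is

$$\bigl\langle\bar\varphi_\sigma,\ (1-Qr(Q))^2(1+\lambda Q)^{-1}\bar\varphi_\tau\bigr\rangle .$$

For large $n$ this is within $3\varepsilon_k$ of $\Gamma^\circ(\sigma,\tau)=\langle\bar\varphi_\sigma,(1+\lambda Q)^{-1}\bar\varphi_\tau\rangle$, and the increment has variance at most $4|\tau-\sigma|$. Consequently, for $|\tau-\sigma|\ge1/n$,

$$E\bigl(W^\circ(\tau)-W^\circ(\sigma)\bigr)^4\le48|\tau-\sigma|^2+4b^2|\tau-\sigma|\le C|\tau-\sigma|^{3/2}.$$

The linear interpolant of $W^\circ$ at the points $i/n$ starts at zero and satisfies the last bound for all $\sigma,\tau$. These interpolants are therefore uniformly tight in $C[0,1]$ [4, Theorem 12.3].

The oscillation of $W^\circ$ on $[i/n,(i+1)/n]$ is at most $|\nu|\psi_i$, where $\psi_i=\varphi_{(i+1)/n}-\varphi_{i/n}$. Since $\eta\psi_i=1/n$,

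$$|\nu|\psi_i\le\frac1{\sqrt n}\sum_j|q_j|\Bigl(1+\lambda+\sum_{l\le n}Q^j\psi_i(Z_l)+\sum_{l\le m}\Pi Q^j\psi_i(X_l)\Bigr).$$

For each $i$ and $j$, the inner sums consist of independent variables in $[0,1]$ with total mean $1+\lambda$. By Bernstein's inequality, all the oscillations are $\preceq n^{-7/16}$ with probability tending to one. Thus $W^\circ$ is uniformly close to its interpolant.

*Step 3. Conclusion.* Let $\mathbb G^\circ$ be the centered Gaussian process with covariance $\Gamma^\circ$. Its increments have variance at most $|\tau-\sigma|$. It therefore has a continuous version, these versions are uniformly tight in $C[0,1]$, and we may take $\mathbb G_\eta=\mathbb G^\circ\circ F$.

Consider any sequence of admissible kernels, distributions, and sample sizes with $n\to\infty$. The functions $\Gamma^\circ$ are bounded and equicontinuous, so they converge uniformly along a subsequence. By Step 2 and the Lindeberg theorem, $W^\circ$ and $\mathbb G^\circ$ have the same continuous Gaussian weak limit along this subsequence. Their bounded Lipschitz distance thus tends to zero. Composition with $F$ does not increase this distance, and (4.4) gives (4.2). ∎

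*Note.* For a fixed model and $m/n\to\lambda_0<\infty$, (4.1) and (4.2) say that $\tilde F$ is efficient in $\ell^\infty(\mathbb R)$ in the usual sense [2]. If $m/n\to\infty$, the bound $\Gamma_\eta(t,t)$ may tend to zero, but it is always at least $F(t)(1-F(t))/(1+\lambda)$. For $F(t)$ bounded away from 0 and 1, the remainder in (4.1) is therefore still negligible relative to the efficient standard deviation.

For the next result fix a rule for selecting $\tilde\eta$, and let $\mathscr L_\eta$ be the law of $\sqrt n(\tilde F-F)$ under $\eta$. Then $\mathscr L_{\tilde\eta}$ is the bootstrap law obtained by simulating both samples from the fitted model.

**COROLLARY 4.3.** *Under the conditions of Theorem 4.1, and with the same uniformity,*

$$\Pr\bigl(\sqrt n\|\tilde F-F\|_\infty>x\bigr)\le\Pr(\|\mathbb B\|_\infty>x)+o(1)\le2e^{-2x^2}+o(1)$$

*for every $x>0$, where $\mathbb B$ is a standard Brownian bridge. Moreover $d(\mathscr L_{\tilde\eta},\mathscr L_\eta)\to0$ in probability.*

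*Proof.* The covariance $\Gamma_\eta$ is dominated by that of $\mathbb B\circ F$. By Anderson's inequality [1], $\|\mathbb G_\eta\|_\infty$ is stochastically smaller than $\|\mathbb B\|_\infty$, whose distribution is continuous. The first assertion follows from (4.2).

Since (4.2) is uniform in $\eta$, for the second assertion it suffices to show that $d(\mathbb G_{\tilde\eta},\mathbb G_\eta)\to0$ on the event (3.3). There $\delta=\|\tilde F-F\|_\infty\preceq n^{-1/2}$. Let $(u_j)$ and $(\tilde u_j)$ be the orbits of $f_t$ under $\eta$ and $\tilde\eta$. Lemma 4.2 gives

$$\eta|\tilde u_{j+1}-u_{j+1}|\le2\sqrt\delta+\eta|\tilde u_j-u_j| .$$

As $f_s\tilde u_j$ is decreasing, it follows that $|\tilde\eta(f_s\tilde u_j)-\eta(f_su_j)|\le\delta+2j\sqrt\delta$. Now $\Gamma_\eta(s,t)$ is within $\varepsilon_k$ of

$$\sum_j q_j\,\eta(f_su_j)-F(s)F(t)/(1+\lambda),$$

and likewise for $\tilde\eta$. Hence $\|\Gamma_{\tilde\eta}-\Gamma_\eta\|_\infty\preceq\delta_n$.

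For an integer $N$, choose one point in each nonempty set $\{i/N\le F<(i+1)/N\}$. By the uniform tightness of the processes $\mathbb G^\circ$, both $\mathbb G_\eta$ and $\mathbb G_{\tilde\eta}$ are close to their discretizations at these points when $N$ and $n$ are large. For fixed $N$ the discretizations are Gaussian vectors whose covariances differ by $o(1)$. ∎

## 5. Breakdown for Large $m$

The restriction on $m$ in Theorem 4.1 arose from comparing $\delta_n$ with a power of $\log n$. We now show that its order cannot be improved.

**THEOREM 5.1.** *There is a universal $c_2$ with the following property. For every sequence $m=m_n\ge c_2m_n^*$ there are finite sample spaces, kernels satisfying (1.2), and distributions $\eta$, all depending on $n$, such that with probability tending to one every maximum likelihood estimator satisfies*

$$\sqrt n\,\|\tilde F-F\|_\infty\ge(\log n)^{1/3}.$$

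In the construction $\eta$ has a geometric tail. Far out in this tail are about $\log n$ points without mass, which the estimator uses to fit noise in the $X_i$. The resulting errors all push in the same direction, and they are amplified on their way back to the bulk of $\eta$.

*Proof.* The notation of this proof is local, and $n$ is large. The symbol $\asymp$ means equality up to universal factors. Put

$$k=\lceil\log n\rceil,\qquad\kappa=\min(\lambda^{-1/2},\,k/\lambda).$$

Then $\kappa\to0$ and $1\le\lambda\kappa\le k$. Choose an integer $J$ with $4^{-J}\asymp k^{3/2}/n$, and put $M=J+2k+2$, so that $M\le Ck$.

*Step 1. The model.* The space $\mathscr X$ consists of the two-point *cells* $\{u,u+\frac12\}$, $u=1,\dots,M+1$. The *regular* states are $z=0,\dots,M$. State $z$ gives probability $1-\pi_z$ to cell $z$ and $\pi_z$ to cell $z+1$, divided equally within each cell, where

$$\pi_0=1,\qquad\pi_1=\sqrt\kappa,\qquad\pi_z=\tfrac13\quad(2\le z\le J),\qquad\pi_z=\tfrac12\quad(z>J).$$

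The true distribution is carried by the regular states, with masses $\eta_z$ proportional to $4^{-\min(z,J)}$. Its smallest positive mass $w=\eta_J$ satisfies $nw\asymp k^{3/2}$.

Let $\mathscr S$ be the set of the $k$ odd integers in $[J+2,M-1]$. For each $s\in\mathscr S$ add a state $s-\frac12$. It gives probability $\frac14-\rho$ to cell $s-1$ and $\frac12+\rho$ to cell $s$, divided equally, and probability $\frac14$ to the single point $s+1$. The universal constant $\rho\in(0,\frac14)$ is chosen in Step 3.

Two consecutive regular states overlap in one cell, where their likelihood ratio is constant. From left to right, the likelihood ratio of state $s-\frac12$ to state $s-1$ takes the values $\frac12-2\rho,\ 1+2\rho,\ \infty$. That of state $s$ to state $s-\frac12$ takes the values $0,\ 1/(1+2\rho),\ 1,\ \infty$. The likelihood ratio order is transitive, so (1.2) holds.

*Step 2. A crude bound.* Compare the likelihood at $\tilde\eta$ and at $\eta$. In terms of Kullback–Leibler and Pearson divergences,

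$$n\,\mathrm{KL}(\hat\eta,\tilde\eta)+m\,\mathrm{KL}(\hat P,\tilde P)\le n\,\mathrm{KL}(\hat\eta,\eta)+m\,\mathrm{KL}(\hat P,P)\le n\chi^2(\hat\eta,\eta)+m\chi^2(\hat P,P).$$

There are at most $Ck$ categories, all with expected count at least $ck^{3/2}$. The right side thus has mean and variance at most $Ck$, and it is at most $Ck$ with probability tending to one. We work on this event.

Kullback–Leibler divergence dominates squared Hellinger distance, and $k/(nw)\to0$. Hence $\hat\eta_z/\eta_z$, $\tilde\eta_z/\eta_z$, $\hat P(x)/P(x)$, and $\tilde P(x)/P(x)$ tend to one, uniformly over regular $z$ and all $x$. Consequently

$$n\sum_{z=0}^M\frac{(\hat\eta_z-\eta_z)^2+(\tilde\eta_z-\eta_z)^2}{\eta_z}+m\sum_x\frac{(\hat P(x)-P(x))^2+(\tilde P(x)-P(x))^2}{P(x)}\le Ck,\tag{5.1}$$

where $C$ does not depend on $\rho$. Put $\omega(x)=\hat P(x)/\tilde P(x)-1$. The first-order conditions for a maximum give

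$$\lambda K\omega(z)=1-\hat\eta_z/\tilde\eta_z\quad(z\text{ regular}),\qquad\lambda K\omega(s-\tfrac12)\le1\quad(s\in\mathscr S).\tag{5.2}$$

*Step 3. The estimator charges the added states.* Let $y_s=\tilde\eta\{s-\frac12\}$, and let $\bar\omega_u$ be the average of $\omega$ over cell $u$. By (5.2),

$$\tfrac18\bigl(\omega(s+1)-\omega(s+\tfrac32)\bigr)+\rho(\bar\omega_s-\bar\omega_{s-1})=K\omega(s-\tfrac12)-\tfrac12\bigl(K\omega(s-1)+K\omega(s)\bigr)\le\frac2\lambda .$$

Only state $s-\frac12$ treats the two points of cell $s+1$ unequally, so $\tilde P(s+1)-\tilde P(s+\frac32)=y_s/4$. Hence $D_s=\hat P(s+1)-\hat P(s+\frac32)$ satisfies

$$\begin{aligned}D_s&=\bigl(1+\omega(s+1)\bigr)\frac{y_s}4+\bigl(\omega(s+1)-\omega(s+\tfrac32)\bigr)\tilde P(s+\tfrac32)\\&\le\frac{y_s}2+8w\Bigl(\frac2\lambda+\rho|\bar\omega_s|+\rho|\bar\omega_{s-1}|\Bigr).\end{aligned}$$

By (5.1) and the Cauchy–Schwarz inequality, $\sum_s(|\bar\omega_s|+|\bar\omega_{s-1}|)\le Ck/\sqrt{mw}$. Also $w/\lambda=o(\sqrt{w/m})$, because $nw/\lambda\to0$. Therefore

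$$\sum_s\max(D_s,0)\le\tfrac12\sum_sy_s+(C\rho+o(1))\,k\sqrt{w/m}.$$

Given the cell totals, the variables $mD_s$ are independent sums of symmetric signs. With probability tending to one, each has at least $mw/2$ terms. By the central limit theorem and the law of large numbers, the left side is then at least $ck\sqrt{w/m}$ with probability tending to one. Fixing $\rho$ small enough, we obtain

$$\sum_{s\in\mathscr S}y_s\ge ck\sqrt{w/m}.\tag{5.3}$$

*Step 4. The influence function of $\eta_0$.* Let $h=(1+\lambda Q)^{-1}1_{\{0\}}$, a function on the regular states, and let $g=\lambda\Pi h$. The function $g$ has a constant value $g_u$ on cell $u$. Write $h_z=(-1)^zH_z$ and $g_u=(-1)^{u-1}G_u$, and let $P_u$ be the probability of cell $u$. The equations $h+Kg=1_{\{0\}}$ and $g=\lambda\Pi h$ become $H_0+G_1=1$ and

$$(1-\pi_z)G_z=\pi_zG_{z+1}+H_z\qquad(1\le z\le M),$$

$$\eta_{u-1}\pi_{u-1}H_{u-1}=\eta_u(1-\pi_u)H_u+P_uG_u/\lambda\qquad(1\le u\le M+1),$$

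where the term with $H_{M+1}$ is absent. Solving backwards shows that all $H_z$ and $G_u$ are positive multiples of $G_{M+1}$. Since $H_0+G_1=1$, they are all positive.

Put $\phi_1=1$ and $\phi_{u+1}=\phi_u\pi_u/(1-\pi_u)$. Then $P_u\asymp4^{-\min(u,J)}$ for all $u$, and $\phi_u^2\asymp\kappa\,4^{-\min(u,J)}$ for $u\ge2$. In the variables

$$a_u=\phi_uG_u,\qquad b_z=\eta_z\pi_zH_z/\phi_{z+1},\qquad b_{M+1}=0,$$

the recursion reads

$$a_z=a_{z+1}+\frac{\phi_z^2}{\eta_z(1-\pi_z)^2}\,b_z,\qquad b_{u-1}=b_u+\frac{P_u}{\lambda\phi_u^2}\,a_u .$$

The first coefficient is at most $C\kappa$ for $z\ge2$ and at most $C$ for $z=1$. The second is at most $C/(\lambda\kappa)$. Iterating the resulting bound on $a_u+b_u$ gives

$$1=H_0+G_1\le C\exp\Bigl(CM\bigl(\kappa+\tfrac1{\lambda\kappa}\bigr)\Bigr)a_{M+1}\le Ce^{Ck/\sqrt\lambda}\,a_{M+1}.$$

Since $a_u\ge a_{M+1}$, it follows that $G_u\ge c(\kappa w)^{-1/2}e^{-Ck/\sqrt\lambda}$ for $u>J$.

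For $s\in\mathscr S$ we have $\frac12(Kg(s-1)+Kg(s))=-\frac12(h_{s-1}+h_s)=-g_s/\lambda$. Because $s$ is odd and $\lambda\ge1/\rho$,

$$Kg(s-\tfrac12)=\Bigl(\rho-\frac1\lambda\Bigr)G_s+\rho G_{s-1}\ge c(\kappa w)^{-1/2}e^{-Ck/\sqrt\lambda}.\tag{5.4}$$

*Step 5. Conclusion.* Multiply the equalities in (5.2) by $\eta_zh_z$ and sum. This gives

$$\sum_{z=0}^M\eta_zh_z\Bigl(\frac{\hat\eta_z}{\tilde\eta_z}-1\Bigr)+\sum_xP(x)g(x)\omega(x)=0 .$$

Replace the weights $\eta_z$ and $P(x)$ by $\tilde\eta_z$ and $\tilde P(x)$. We have $\|h\|_{2,\eta}\le1$, so $\|h\|_\infty\le w^{-1/2}$ and $\|g\|_\infty\le\lambda w^{-1/2}$. By (5.1) the replacement costs at most $Ck/(n\sqrt w)\le Ck^{1/4}/\sqrt n$. Using $h+Kg=1_{\{0\}}$ on the regular states, we can rearrange the result as

$$\tilde\eta_0-\eta_0+\sum_{s\in\mathscr S}y_sKg(s-\tfrac12)=(\hat\eta-\eta)h+(\hat P-P)g+O(k^{1/4}/\sqrt n).$$

The sum of the first two terms on the right has mean zero and variance at most $\langle h,(1+\lambda Q)h\rangle/n\le1/n$. By (5.3), (5.4), and $\lambda\kappa\le k$,

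$$\sqrt n\,\bigl(F(0)-\tilde F(0)\bigr)\ge c\sqrt k\,e^{-Ck/\sqrt\lambda}-O_P(k^{1/4}).$$

Finally, $k/\sqrt\lambda\le2\log k/\sqrt{c_2}$. For $c_2$ large, the first term on the right is at least $ck^{2/5}$. ∎

*Note.* Theorem 5.1 shows that the range of *uniform* efficiency has the order found in Theorem 4.1. It does not exclude efficiency for larger $m$ in a particular fixed model. We have not tried to bring $c_1$ and $c_2$ together.

## 6. Examples

In the first three examples, Theorem 4.1 and Corollary 4.3 hold for every $\eta$ and every self-consistent estimator, provided that $m\le c_1m_n^*$.

**EXAMPLE 1 (Log-Concave Errors).** Let $p(x\mid z)=\varphi(x-z)$, where $\varphi$ is a log-concave density. Then (1.2) holds. This includes the shifted uniform and shifted exponential kernels of [11], as well as normal, logistic, and Laplace errors. The distribution $\eta$ may be discrete or singular and may have arbitrarily heavy tails. Because the results are uniform in the kernel, the scale of the errors may depend on $n$ in any way.

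**EXAMPLE 2 (Uniform Scale).** The kernel $p(x\mid z)=z^{-1}1_{(0,z]}(x)$ on $(0,\infty)$ satisfies (1.2). For this model, studied in [13, 14], the Gaussian approximation thus holds uniformly in $\eta$, and the fraction of direct observations may tend to zero within the stated range.

**EXAMPLE 3 (Exponential Family).** Let $p(x\mid z)=c(z)h(x)e^{z\tau(x)}$, where $\mathscr Z$ is any Borel subset of the natural parameter space. Equation (3.1) involves $X_i$ only through $\tau(X_i)$, and the kernel of $\tau(X_i)$ satisfies (1.2). No compactness of $\mathscr Z$ is needed. Binomial mixtures are included, although $\eta$ is in general not identifiable from the $X_i$ alone.

**EXAMPLE 4 (Heavy-Tailed Errors).** Condition (1.2) cannot be weakened to stochastic monotonicity, even for a fixed model. Let $\mathscr Z=\mathbb R$, $\eta=\delta_0$, $m=n$, and

$$p(x\mid z)=\varphi(x-z),\qquad\varphi(x)=\tfrac a2(1+|x|)^{-1-a},\qquad0<a<1 .$$

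Constants may now depend on $a$. A maximum likelihood estimator exists by [11, Theorem 2.1 and Lemma 2.2]. Differentiating the likelihood in the direction of the point mass at $X_i$ shows that $p(X_i\mid\tilde\eta)\ge\varphi(0)/(2n)$ for every $i$.

Define $t_n>0$ by $\varphi(t_n)=\varphi(0)/(4n)$, so that $t_n$ is of order $n^{1/(1+a)}$. Form a set $S$ by taking one observation from each occupied interval $[t_n+l,t_n+l+1)$, for integers $0\le l\le t_n$. Each of these intervals has probability at least $c/n$, and their occupancy indicators are negatively correlated. Hence $|S|\ge ct_n$ with probability tending to one.

The sum $\sum_{x\in S}\varphi(x-z)$ is at most $C$ for all $z$, and at most $|S|\varphi(0)/(4n)$ for $z\le0$. Integrating with respect to $\tilde\eta$ gives

$$\frac{|S|\varphi(0)}{2n}\le\frac{|S|\varphi(0)}{4n}+C\,\tilde\eta(0,\infty).$$

Thus $F(0)-\tilde F(0)\ge cn^{-a/(1+a)}$ with probability tending to one, and the estimator is not $\sqrt n$-consistent.
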